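# Understanding the Limits of Maximum Entropy Features under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum entropy account of deep learning asks a network to learn binary features that are sufficient for the label and independent given the label. We ask how much information such independent features can hold when a fraction $\eta$ of the labels is resampled at random. The answer is at most $\log(1/\eta)$ nats, for every encoder, width and number of classes, and we find the optimum up to $o(1)$ as $\eta\to0$. The same ceiling binds every stochastic sigmoid layer on which softmax regression is exact. With $k$ equiprobable classes the best accuracy has order $\min\{1,(k\eta)^{-1/2}\}$, and for exact softmax regression we determine its limiting curve. For features with $q$ values the two requirements separate. Exact softmax regression multiplies the ceiling by $q-1$, while independence multiplies it only by $\log q-\log\log q+O(1)$.

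## 1 Introduction

A deep classifier maps an input $X$ to features $T=(T_1,\dots,T_n)$ and predicts the label $Y$ by softmax regression. Zheng, Sang and Xu (2017) connect this design to the maximum entropy principle through two conditions on binary features. *Condition 1* requires $X$ and $Y$ to be independent given $T$. *Condition 2* requires the $T_i$ to be independent given $Y$. The hidden layers are then viewed as a means of approaching both. Amjad and Geiger (2019) propose a training objective that encourages the same independence. Neither work determines whether the target can be reached.

With deterministic labels it can, since any binary code for the label meets both conditions. Now replace a small fraction of the labels by random ones. All bits of the code then fail together, so they become dependent given the observed label. Can a wider or randomized encoder restore independence at a small cost? We show that it cannot when there are many classes. With 1000 classes and 1% noise, the Bayes accuracy is 99%, yet no binary features satisfying Condition 2 allow an accuracy of 16%.

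The closest results we know come from privacy. Label noise bounds the ratio $P(y|t)/P(y)$ below by $\eta$. Grosse et al. (2024) and Saeidian et al. (2024, Theorem 6) show that such a lower bound implies an upper bound, which is $(1-\eta)k+\eta$ for $k$ equiprobable classes. This is sharp for general channels, and it allows information of order $\log k$. Other known limits on features restrict their number, through the number of quantization levels (Bhatt et al., 2021) or the rank of the softmax layer (Yang et al., 2018). Our information bounds depend on neither $k$ nor $n$.

- Section 2 defines the noise model and two classes of features.
- Section 3 gives the limits on information and accuracy.
- Section 4 determines the effect of larger feature alphabets under Condition 2.
- Section 5 treats trained networks, where neither requirement holds exactly.

There are three contributions.

1. We prove a sharp information ceiling. It makes Conditions 1 and 2 incompatible whenever $I(X;Y)>\log(1/\eta)$.
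2. We locate the accuracy threshold at $k\eta\asymp1$ and find the limiting curve for exact softmax regression.
3. We show that independence and exact softmax regression have asymptotically equal ceilings for binary features, whereas their dependence on the alphabet size differs exponentially.

## 2 Revisiting Label Noise and the Feature Conditions

Variables take finitely many values and logarithms are natural. The label has law $\pi>0$, and $\mathbb E_y$ denotes an average over $y\sim\pi$. Features come from an arbitrary randomized encoder, so $Y\to X\to T$ is a Markov chain. We write $P_y(t)=P(t|y)$ and
$$r_y(t)=\frac{P(y|t)}{\pi(y)}=\frac{P_y(t)}{P(t)}.$$
Thus $\mathbb E_y r_y(t)=1$ and $I(T;Y)=\mathbb E\log r_Y(T)$.

**Definition 1** (Noisy Data). For $0<\eta<1$, the pair $(X,Y)$ is *$\eta$-noisy* if $P(y|x)\ge\eta\pi(y)$ for all $x,y$.

Any data become $\eta$-noisy when the label is resampled from $\pi$ with probability $\eta$. Averaging over $x$ shows that every representation of such data satisfies
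$$r_y(t)\ge\eta\qquad\text{whenever }P(t)>0.\tag{1}$$

**Definition 2** (Independent Features). Features are *$q$-ary* if each takes at most $q$ values. They are *independent* if they are mutually independent given $Y$.

This is how we read Condition 2. We do not study the pairwise version that Zheng et al. use in their relaxation.

**Definition 3** (Exact Softmax Features). Features are *exact* if the support of $T$ is the product of the supports of the $T_i$, and on that set
$$P(y|t)=\frac1{Z(t)}\exp\Big(b(y)+\sum_i\theta_i(t_i,y)\Big)\tag{2}$$
for some real-valued functions $b,\theta_i$.

For binary features, (2) is ordinary softmax regression. The support requirement holds automatically for a layer of sigmoid units sampled independently given their input. On noisy data, independent features are exact. Indeed, (1) gives every $P_y$ the same support as $T$. This support is therefore a product, and Bayes' rule gives (2).

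The simplest noisy problem is the *noisy identity*, in which $X\sim\pi$ is the clean label. It produces every joint law of $(T,Y)$ satisfying (1): couple $X$ to $T$ by
$$P(X=y\mid t)=\frac{P(y|t)-\eta\pi(y)}{1-\eta},$$
and then apply the noise to $X$. All our constructions can therefore be realized on this problem, whose Bayes accuracy is at least $1-\eta$.

## 3 Feature Limits under Label Noise

### 3.1 Information Ceiling Theorem

Let $S_q(\eta)$ be the supremum of $I(T;Y)$ over all $\eta$-noisy data and all exact $q$-ary features. Define $N_q(\eta)$ in the same way for independent features. The prior and the numbers of classes and features are unrestricted.

**Theorem** (Information Ceiling Theorem). *Let $q\ge2$ and $B=(q-1)\log(1/\eta)$. Then*
$$N_q(\eta)\le S_q(\eta)\le B.$$
*For fixed $q$ and $\eta\to0$,*
$$S_q(\eta)=B-\log B-1+o(1),\qquad N_2(\eta)=S_2(\eta)+o(1).$$

Appendix A contains the proof. For binary features the idea is that complementing every feature reflects the logits about a fixed center. Strong evidence for a class at one pattern becomes strong evidence against it at the opposite pattern, and (1) limits the latter.

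Condition 1 is equivalent to $I(T;Y)=I(X;Y)$. Hence **no binary features meet both conditions when $I(X;Y)>\log(1/\eta)$**. The noisy identity with 1000 equiprobable classes and $\eta=0.01$ has $I(X;Y)\approx6.78$, while $\log(1/\eta)\approx4.61$. Softmax regression on the one-hot code of $X$ reproduces the posterior of this problem, but that code has neither independent coordinates nor product support.

### 3.2 Accuracy Threshold Theorem

Now take $k$ equiprobable classes and binary features. Let $\mathrm{acc}_S(k,\eta)$ be the supremum of $P(\hat y(T)=Y)$ over $\eta$-noisy data, exact features and classifiers $\hat y$. Define $\mathrm{acc}_N(k,\eta)$ likewise for independent features. Put
$$\Phi(\lambda)=\max_{0\le f\le1}\frac f{1+\lambda f^2}=\begin{cases}1/(1+\lambda),&\lambda\le1,\\[2pt] 1/(2\sqrt\lambda),&\lambda\ge1.\end{cases}$$

**Theorem** (Accuracy Threshold Theorem).

1. *For all $k$ and $\eta$, $\ \mathrm{acc}_N\le\mathrm{acc}_S\le\Phi(k\eta)+1/k$.*
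2. *If $k\to\infty$ and $k\eta\to\lambda\in(0,\infty)$, then $\mathrm{acc}_S\to\Phi(\lambda)$.*
3. *If $\eta\le1/2$, then $\mathrm{acc}_N\ge1-2\sqrt{k\eta}$ and $\mathrm{acc}_N\ge\frac1{28}\min\{1,(k\eta)^{-1/2}\}$.*

Appendix B contains the proof. For either class, as $k\to\infty$ with $\eta\le1/2$, the best accuracy tends to one exactly when $k\eta\to0$. It tends to zero exactly when $k\eta\to\infty$. The figure in the introduction is $\Phi(10)+0.001<0.16$.

## 4 Separating Independence from Exact Softmax Regression

Condition 2 was introduced to make the maximum entropy solution a softmax model. For binary features it costs asymptotically no more information than exactness itself. Larger alphabets behave differently.

**Theorem** (Independence Gap Theorem). *There is an absolute constant $C$ such that, for all $q\ge2$ and $0<\eta\le1/2$,*
$$\log q-\log\log q-3\ \le\ \frac{N_q(\eta)}{\log(1/\eta)}\ \le\ \log q-\log\log q+C.$$

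By comparison, $S_q(\eta)/\log(1/\eta)\to q-1$. The reflection argument cannot distinguish the two classes, so the proof in Appendix C uses a different method. It converts (1) into a budget that is additive over features, and charges the information in each feature to that budget.

On the uniform noisy identity, $I(X;Y)\ge(1-\eta)\log k-\log2$. At fixed $\eta$, independent features can therefore keep a fixed fraction of this information only if some single feature has polynomially many values in $k$.

## 5 Explaining What the Ceiling Means for Trained Networks

The theorems above use (1) and (2) at every pattern, including very rare ones. A trained network need not be exact there. We give two statements that do not assume exactness, both proved in Appendix D.

### 5.1 Explaining Overconfidence

**Corollary** (Overconfidence). *Let $\hat P(y|t)\propto\exp(b(y)+\sum_i\lambda_i(y)t_i)$ be any softmax layer, and let $T$ be any features with values in $[0,1]^n$. If the cross-entropy loss is $H(Y)-\Delta$, then some class $y$ and some vertex $t\in\{0,1\}^n$ satisfy $\hat P(y|t)\le e^{-\Delta}\pi(y)$.*

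This covers the formulation in Zheng et al., where activation probabilities are fed to the softmax layer. A network that gains more than $\log(1/\eta)$ nats must, at some activation pattern, output a distribution that no $\eta$-noisy posterior could equal.

### 5.2 Explaining Sparsity

The one-hot code of the clean label is within total variation $\eta$ of a product law in every class. So the ceiling fails if that much dependence is tolerated. At a slightly smaller tolerance, high accuracy requires rare feature values.

**Proposition** (Sparsity). *Let the data be $\eta$-noisy with $k\ge2$ equiprobable classes. Suppose that each $P_y$ is within total variation $\eta/4$ of a product law $Q_y=\prod_iQ_{y,i}$, and that $\mathbb E_yQ_{y,i}(j)\ge\alpha>0$ for every feature $i$ and value $j$. Then every classifier based on $T$ has accuracy at most*
$$\frac\eta4+\frac{2\log(e/\alpha)\log(2/\eta)+\log2}{\log k}.$$

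At fixed $\eta$, accuracy $1/2$ thus forces $\alpha$ to be polynomially small in $k$.

## 6 Conclusion and Future Work

Label noise limits independent features in a way that no amount of width or depth can repair. We have determined this limit for information, for accuracy and for larger alphabets. Two questions remain. One is the limiting curve of $\mathrm{acc}_N$, which we know only up to a constant factor. The other is the exact value of $\sup_\eta N_q(\eta)/\log(1/\eta)$ for fixed $q\ge3$.

# Appendix

## A Proof of Information Ceiling Theorem

Write $d=q-1$, so that $e^B=\eta^{-d}$. We need three lemmas. The first is a multiplicative form of the classical fact that a $d$-simplex has Minkowski asymmetry $d$ (see Grünbaum, 1963).

**Lemma 1.** *For exact $q$-ary features satisfying (1), there is a positive function $g$ on labels such that, for every label $z$ and every $t$ in the support,*
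$$\mathbb E_y\left(\frac{g(y)}{r_y(t)}\right)^{1/d}\le\frac1\eta\left(\frac{g(z)}{r_z(t)}\right)^{1/d}.$$

*Proof.* Fix surjections $\sigma_i$ from $\mathbb Z_q$ onto the support of $T_i$, and set
$$g(y)=\pi(y)^{-q}\exp\Big(qb(y)+\sum_i\sum_{a\in\mathbb Z_q}\theta_i(\sigma_i(a),y)\Big).$$
Given $t$, choose $a_i$ with $\sigma_i(a_i)=t_i$, and define $t^{(j)}_i=\sigma_i(a_i+j)$ for $0\le j\le d$. These patterns lie in the support, and $t^{(0)}=t$. By (2), $\prod_{j=0}^dr_y(t^{(j)})=g(y)/H$, where $H=\prod_jZ(t^{(j)})$ does not depend on $y$. Therefore
$$\rho_y:=\Big(\prod_{j=1}^dr_y(t^{(j)})\Big)^{1/d}=\left(\frac{g(y)}{H\,r_y(t)}\right)^{1/d}.$$
The arithmetic–geometric mean inequality gives $\mathbb E_y\rho_y\le1$, and (1) gives $\rho_z\ge\eta$. Hence $\mathbb E_y\rho_y\le\rho_z/\eta$. ∎

The lemma is unaffected by multiplying $g$ by a positive constant.

**Lemma 2.** *Put $w=g^{1/q}$. For every set $O$ of labels,*
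$$r_z(t)\,\big(\mathbb E_y[w(y)1_O(y)]\big)^q\le e^B\,w(z)^q\,P(Y\in O\mid t).$$

*Proof.* Write $w=(g/r)^{1/q}r^{1/q}$. Hölder's inequality gives
$$\big(\mathbb E_y[w1_O]\big)^q\le\big(\mathbb E_y(g/r)^{1/d}\big)^d\,\mathbb E_y[r1_O].$$
The last factor is $P(Y\in O\mid t)$, and Lemma 1 bounds the first. ∎

The next construction extends the unary randomized response used in RAPPOR (Erlingsson et al., 2014). Let $\mathbf e_y$ denote a one-hot vector.

**Lemma 3.** *Let $Y$ be uniform on $\{1,\dots,k\}$, let $1\le m\le k$ and $R\ge1$, and let $\mu$ be an exchangeable law of full support on $\{0,1\}^m$. Put $u=\mu(t_1=1)$ and $c=1+u(R-1)$. Define*
$$P_y(t)=\mu(t)R^{t_y}/c\quad(y\le m),\qquad P_y(t)=\mu(t)\quad(y>m).$$
*These features are exact, and they are independent if $\mu$ is a product law. They satisfy (1) if*
$$R\le1/\eta\qquad\text{or}\qquad1+(m/k+u)(R-1)\le1/\eta.$$
*They allow accuracy at least $(m/k)\,\mu(\mathbf e_1)R/c$.*

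*Proof.* Each $P_y$ sums to one. The posterior is proportional to the weights $R^{t_y}$ for $y\le m$ and $c$ for $y>m$, so it has the form (2). Every weight lies in $[1,R]$, and the average weight is at most $1+(m/k+u)(R-1)$. This gives (1) under either condition. For the accuracy, decode $\mathbf e_y$ as $y$. ∎

**Theorem** (restated). *$N_q\le S_q\le B$. As $\eta\to0$, $S_q=B-\log B-1+o(1)$ and $N_2=S_2+o(1)$.*

*Proof.* Section 2 showed that $N_q\le S_q$.

**The ceiling.** Normalize $\mathbb E_yw=1$ and let $O$ contain all labels. Lemma 2 gives
$$r_z(t)\le e^Bw(z)^q.\tag{3}$$
By Jensen's inequality, $I(T;Y)\le B+q\,\mathbb E_y\log w\le B$.

**The refined upper bound.** Let $B$ be large. All error terms in this step depend only on $B$ and $q$.

Let $w_0$ be the smallest value of $w$ with $\pi(w>w_0)\le B^{-2}$. Then $\pi(w\ge w_0)>B^{-2}$. Put
$$W=\{y:w(y)>w_0\},\qquad v=\frac{\min(w,w_0)}{\mathbb E_y\min(w,w_0)},$$
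so that $\mathbb E_yv=1$ and $v\le B^2$. Also put
$$O_t=\{y:r_y(t)\le B^3\},\qquad\kappa(t)=P(Y\in O_t\mid t)>0.$$
Markov's inequality gives $\pi(O_t^c)\le B^{-3}$, and hence $\mathbb E_y[v1_{O_t}]\ge1-1/B$. A constant multiple of $w$ dominates $v$ and equals it outside $W$. Lemma 2 therefore yields
$$r_z(t)\le(1-1/B)^{-q}e^Bv(z)^q\kappa(t)\qquad(z\notin W).\tag{4}$$

Let $\Omega=\{Y\notin W,\ Y\notin O_T\}$ and $\varepsilon=1-P(\Omega)$. Note that $0<\mathbb E\kappa(T)\le\varepsilon$. We split $\mathbb E\log r_Y(T)$ over three events.

- By (3) and Jensen's inequality, $\{Y\in W\}$ contributes at most $\pi(W)\big(B+q\log(1/\pi(W))\big)=o(1)$.
- The event $\{Y\notin W,\ Y\in O_T\}$ contributes at most $3\varepsilon\log B$.
- If $P(\Omega)>0$, then $\mathbb E[v(Y)\mid\Omega]\le1/(1-\varepsilon)$ and $\mathbb E[\kappa(T)\mid\Omega]\le\varepsilon/(1-\varepsilon)$. Use (4), Jensen's inequality and $(1-\varepsilon)\log\frac1{1-\varepsilon}\le\varepsilon$. The contribution of $\Omega$ is at most $(1-\varepsilon)(B+\log\varepsilon)+(q+1)\varepsilon+o(1)$. This bound also holds if $P(\Omega)=0$.

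Put $B'=B-4\log B-q-1$. Since $-\varepsilon\log\varepsilon\le\varepsilon\log B+1/B$, the three bounds add up to
$$I(T;Y)\le B+\log\varepsilon-\varepsilon B'+o(1)\le B-\log B'-1+o(1).$$
Finally, $\log B'=\log B+o(1)$.

**The lower bound for $N_2$.** In Lemma 3 take $m=k$ and $R=1/\eta=e^B$, and let $\mu$ be the product law with $u=B/R$. Then
$$r_Y(T)=\frac{R^{T_Y}}{k^{-1}\sum_yR^{T_y}}.$$
The denominator lies in $[1,R]$ and tends in probability to $c\le1+B$ as $k\to\infty$. Also $P(T_Y=1)=B/c$. Hence
$$N_2(\eta)\ge\frac{B^2}{1+B}-\log(1+B)=B-\log B-1+o(1).$$
The same asymptotic value is familiar under the stronger, two-sided constraint of local differential privacy (Wang et al., 2016).

**The lower bound for $S_q$.** Fix $\delta>0$, and put $\tau=B-\delta$ and $k=\lceil e^\tau/\tau\rceil$. Use one feature for each map $h:\{1,\dots,k\}\to\mathbb Z_q$. Let $(\omega_j)_{j\in\mathbb Z_q}$ be the unit vertices of a centered regular simplex, so that distinct vertices have inner product $-1/d$. With $h$ uniform, define
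$$s_y(t)=\mathbb E_h\langle\omega_{t_h},\omega_{h(y)}\rangle,\qquad P(y|t)\propto e^{\tau s_y(t)}.$$
With probability $1-\nu$, let $T$ be the codeword $(h(x))_h$ of a uniform $x\in\{1,\dots,k\}$. With probability $\nu>0$, let it be a uniform pattern. These features are exact, and $Y$ is uniform by symmetry.

We check (1). The functions $h\mapsto\omega_{h(y)}$ are orthonormal, so Bessel's inequality gives $\sum_ys_y(t)^2\le1$. Fix $z,t$ and put $\zeta=\max(-s_z(t),0)\le1/d$. Every score is at most $\sqrt{1-\zeta^2}\le1-\zeta^2/2$. By Taylor's theorem,
$$e^{\tau s_y}\le1+\tau s_y+\tfrac12\tau^2s_y^2e^{\tau(1-\zeta^2/2)}.$$
Averaging over $y$ and using $k\ge e^\tau/\tau$ gives
$$\frac1{r_z(t)}\le e^{\tau\zeta}\Big(1+\frac\tau{\sqrt k}+\tau^3e^{-\tau\zeta^2/2}\Big).$$
For $\zeta\ge1/(2d)$ this is at most $(1+o(1))e^{\tau/d}$. For $\zeta<1/(2d)$ it is $o(e^{\tau/d})$. Both estimates are uniform in $z,t$. Since $e^{\tau/d}=e^{-\delta/d}/\eta$, inequality (1) holds for small $\eta$, whatever the value of $\nu$.

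At the codeword of $x$ we have $s_y=1\{y=x\}$. Letting $\nu\to0$ gives
$$S_q(\eta)\ge\frac{\tau e^\tau}{e^\tau+k-1}-\log\frac{e^\tau+k-1}k\ge\frac{\tau^2}{1+\tau}-\log(1+\tau).$$
The right side is $B-\delta-\log B-1+o(1)$, and $\delta$ is arbitrary. ∎

## B Proof of Accuracy Threshold Theorem

**Lemma 4.** *Consider exact binary features satisfying (1), $k$ equiprobable classes, and a classifier $\hat y$ that is nonconstant on the support. Put $a_y=P_y(\hat y(T)=y)$ and $\xi_y=\sqrt{a_y/(1-a_y)}$. Then*
$$\sum_y\xi_y-\max_y\xi_y\le\sqrt{k/\eta}.$$

*Proof.* Let $K$ be the range of $\hat y$ on the support. By (1), $0<a_y<1$ for $y\in K$, while $a_y=0$ otherwise.

Put $F(t)=P_{\hat y(t)}(t)/g(\hat y(t))$, with $g$ scaled so that $\sum_tF(t)=1$. The numbers $\beta_y=\sum_{t:\hat y(t)=y}F(t)=a_y/g(y)$ then sum to one. Lemma 1 with $z=\hat y(t)$ reads
$$\sum_y\frac{g(y)}{P_y(t)}\le\frac k{\eta F(t)}.$$
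Multiply by $F(t)^2$, sum over $t$, discard some nonnegative terms and apply Cauchy–Schwarz twice:
$$\frac k\eta\ge\sum_{y\in K}g(y)\sum_{t:\hat y(t)\ne y}\frac{F(t)^2}{P_y(t)}\ge\sum_{y\in K}\frac{a_y}{\beta_y}\,\frac{(1-\beta_y)^2}{1-a_y}\ge\Big(\sum_{y\in K}\xi_y(1-\beta_y)\Big)^2.$$
The claim follows from $\sum_y\beta_y\xi_y\le\max_y\xi_y$. ∎

*Proof of the theorem.* **Part 1.** A constant classifier has accuracy $1/k$, so assume that $\hat y$ is nonconstant. Define $\Psi(\xi)=\xi/2$ on $[0,1]$ and $\Psi(\xi)=\xi^2/(1+\xi^2)$ on $[1,\infty)$. This function is increasing and concave, and it satisfies $a_y\le\Psi(\xi_y)$ and $\Psi(\lambda^{-1/2})=\Phi(\lambda)$.

Let $y^*$ maximize $\xi_y$. Jensen's inequality, with $\Psi(0)=0$, and Lemma 4 give
$$\frac1k\sum_ya_y\le\frac1k+\Psi\Big(\frac1k\sum_{y\ne y^*}\xi_y\Big)\le\frac1k+\Phi(k\eta).$$

**Part 2.** Fix $f\in(0,1]$ and $\delta\in(0,1)$. In Lemma 3 take $m=\lceil fk\rceil$ and $R=(1-\delta)k/(m\eta)$. Let $\mu$ be uniform on the one-hot vectors with probability $1-k^{-2}$, and uniform on the cube otherwise. Then $u\sim\mu(\mathbf e_1)\sim1/m$ and $R/m\to s:=(1-\delta)/(\lambda f^2)$. Moreover,
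$$1+(m/k+u)(R-1)\le(1-\delta)/\eta+O(1)\le1/\eta$$
for large $k$. The accuracy bound of Lemma 3 tends to $fs/(1+s)$. Let $\delta\to0$ and maximize over $f$. Part 1 supplies the matching upper bound.

**Part 3.** Use product laws $\mu$ in Lemma 3, and write $\lambda=k\eta$. For the first bound we may assume $\lambda<1$. Take $m=k$, $R=1/\eta$ and $u=\sqrt{\eta/k}$. The accuracy is at least
$$(1-ku)\frac{uR}{1+uR}=\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\ge1-2\sqrt\lambda.$$

For the second bound take $m=\lfloor\min\{k,\sqrt{k/\eta}\}\rfloor$, $R=1+m/4$ and $u=1/(m+1)$. Since $\eta\le1/2$,
$$1+(m/k+u)(R-1)\le\frac54+\frac1{4\eta}\le\frac1\eta.$$
Also $uR\ge1/4$, $(1-u)^{m-1}\ge1/e$ and $c\le5/4$. The accuracy is therefore at least $m/(5ek)\ge\min\{1,\lambda^{-1/2}\}/(10e)$, and $10e<28$. ∎

## C Proof of Independence Gap Theorem

Put $\varphi(x)=x\log x-x+1$ and $\chi(x)=x-1-\log x$. We use the standard comparisons between Kullback–Leibler and Hellinger integrands (cf. Birgé and Massart, 1998):
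$$(\sqrt x-1)^2\le\chi(x),\qquad\varphi(x)\le(2+\log_+x)(\sqrt x-1)^2.\tag{5}$$
To check them, put $s=\sqrt x$. The first is $\log s\le s-1$. The second says that $3s^2-4s+1$ dominates $2s^2\log s$ for $s\le1$ and $(4s-2)\log s$ for $s\ge1$. In each range the difference is convex, and it vanishes together with its derivative at $s=1$.

For a probability vector $Q$ and a positive vector $x$, define
$$J_Q(x)=\log\sum_jQ_jx_j-\sum_jQ_j\log x_j=\sum_jQ_j\,\chi(x_j/M),\qquad M=\sum_jQ_jx_j.$$
This is the discrete form of the excess growth rate of portfolio theory (Fernholz and Shay, 1982). It is unchanged when $x$ is rescaled.

For independent features with class-conditional laws $p_i(j|y)$, let $\gamma_i(j)=\exp\mathbb E_y\log p_i(j|y)$ on the support of $T_i$. Let $G_i$ be $\gamma_i$ normalized to sum to one.

**Lemma 5.** *Under (1), any laws $Q_i$ on the supports of the $T_i$ satisfy*
$$\sum_i\mathbb E_y\,J_{Q_i}\big(p_i(\cdot|y)/G_i\big)\le\log(1/\eta).$$

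*Proof.* By scale invariance we may replace $G_i$ by $\gamma_i$. Each $\log(p_i(j|y)/\gamma_i(j))$ has mean zero over $y$. With $Q=\prod_iQ_i$ and $\gamma=\prod_i\gamma_i$, the left side is therefore
$$\mathbb E_y\log\sum_tQ(t)\frac{P_y(t)}{\gamma(t)}\le\log\sum_tQ(t)\frac{P(t)}{\gamma(t)}.$$
By (1), $\gamma(t)=\exp\mathbb E_y\log P_y(t)\ge\eta P(t)$. ∎

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $q\ge64$ and $L=\log q$. Let $p,G$ be positive probability vectors on at most $q$ points, and let $Q$ be the average of $G$ and the uniform law. Then $x=p/G$ satisfies*
$$\mathrm{KL}(p\|G)\le(L-\log L+C_0)\,J_G(x)+16\,J_Q(x).$$

*Proof.* Put $E=\{j:x_j>\sqrt q\}$, $\varepsilon=p(E)$ and $V=q^{-1}\sum_{j\in E}x_j$. Split $J_G(x)=\sum_jG_j\chi(x_j)$ into the sum $D_1$ over $E$ and the sum $D_0$ over $E^c$. By (5),
$$D_1\ge\sum_{j\in E}p_j(1-x_j^{-1/2})^2\ge(1-q^{-1/4})^2\varepsilon.\tag{6}$$
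By (5), Cauchy–Schwarz and $G(E)\le\varepsilon/2$,
$$D_0\ge\Big(\sqrt{G(E^c)}-\sqrt{p(E^c)}\Big)^2\ge\frac{(\varepsilon-G(E))^2}4\ge\frac{\varepsilon^2}{16}.\tag{7}$$

We next show that
$$\log(1+V)\le16\,J_Q(x).\tag{8}$$
Here $M=\sum_jQ_jx_j\ge(1+V)/2$. There are two cases.

- If $M\le2$, then $x_j/M\ge4$ on $E$. Since $\chi(a)\ge0.4a$ for $a\ge4$ and $Q_j\ge1/(2q)$, we get $J_Q(x)\ge V/10$.
- If $M>2$, then $Q\ge G/2$ and the convexity of $\chi$ give $J_Q(x)\ge\chi(1/M)/2$. Moreover $8\chi(1/M)\ge\log(2M)$, as one sees by checking $M=2$ and comparing derivatives.

Both cases give (8).

Now write $\mathrm{KL}(p\|G)=\sum_jG_j\varphi(x_j)$. By (5), the terms outside $E$ total at most $(2+L/2)D_0$. If $E$ is nonempty, its terms total at most
$$\sum_{j\in E}p_j\log x_j=\sum_{j\in E}p_j\log\frac{x_j}{qp_j}+\sum_{j\in E}p_j\log(qp_j)\le\varepsilon\log\frac V\varepsilon+\varepsilon\log(q\varepsilon).$$
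Concavity gives $\varepsilon\log(V/\varepsilon)\le\varepsilon\log(1+V/\varepsilon)\le\log(1+V)$. The inequality $\log a\le a$ gives
$$\varepsilon\log(q\varepsilon)\le\varepsilon\log(64q/L)+\varepsilon^2L/64.$$
Combining these estimates with (6)–(8),
$$\mathrm{KL}(p\|G)\le\Big(2+\frac{3L}4\Big)D_0+\frac{\log(64q/L)}{(1-q^{-1/4})^2}\,D_1+16\,J_Q(x).$$
The coefficients of $D_0$ and $D_1$ are both at most $L-\log L+C_0$ for an absolute $C_0$. ∎

*Proof of the theorem.* **Upper bound.** It suffices to treat $q\ge64$, since smaller alphabets are covered by the case $q=64$ after enlarging $C$. We have
$$I(T;Y)\le\mathbb E_y\,\mathrm{KL}\Big(P_y\,\Big\|\,\prod_iG_i\Big)=\sum_i\mathbb E_y\,\mathrm{KL}\big(p_i(\cdot|y)\,\|\,G_i\big).$$
Apply Lemma 6 to each term. The laws $G_i$ and their averages with the uniform law do not depend on $y$, so Lemma 5 applies to both resulting sums. Hence
$$I(T;Y)\le(L-\log L+C_0+16)\log(1/\eta).$$

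**Lower bound.** The claimed bound is negative for $q\le8$, so let $q\ge9$. Put $L=\log q$, $A=\log(1/\eta)$, $m=\lceil LA\rceil$ and $\varepsilon=1-e^{-A/m}$.

Let $Y$ be uniform on $\mathbb Z_q^m$. Independently for each $i$, let $T_i=Y_i$ with probability $\varepsilon$, and let $T_i$ be uniform otherwise. These features are independent, and $r_y(t)\ge(1-\varepsilon)^m=\eta$. With $p=\varepsilon+(1-\varepsilon)/q$,
$$I(T;Y)=m\big[p\log(qp)+(1-p)\log(1-\varepsilon)\big]\ge m\varepsilon\log(q\varepsilon)-A.$$
Since $LA\ge1$, we have $1/(2L)\le A/m\le1/L$. Thus $\varepsilon\ge(A/m)(1-1/(2L))\ge1/(4L)$. Using $q\ge4L$, we conclude that
$$\frac{I(T;Y)}A\ge\Big(1-\frac1{2L}\Big)\big(L-\log(4L)\big)-1\ge L-\log L-3.\qquad∎$$

## D Proofs for Section 5

*Proof of the Overconfidence Corollary.* Put $\hat r_y(t)=\hat P(y|t)/\pi(y)$, and let $\eta_0$ be its minimum over classes and vertices. The function $\log\hat r_y(t)$ is concave in $t$, so $\hat r_y\ge\eta_0$ on all of $[0,1]^n$.

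The product $\hat r_y(t)\hat r_y(\mathbf 1-t)$ has the form $g(y)/H(t)$, and $\mathbb E_y\hat r_y=1$. These are the only properties used to derive (3) for $q=2$. Therefore $\hat r_y(t)\le w(y)^2/\eta_0$ on the whole box, with $\mathbb E_yw=1$. It follows that $\Delta=\mathbb E\log\hat r_Y(T)\le\log(1/\eta_0)$. ∎

*Proof of the Sparsity Proposition.* By (1), $\sum_t\min(P_y(t),P_z(t))\ge\eta$ for all labels $y,z$. The triangle inequality for total variation then gives
$$\prod_i\sum_j\sqrt{Q_{y,i}(j)Q_{z,i}(j)}\ge\sum_t\min(Q_y(t),Q_z(t))\ge\eta/2.$$
Take logarithms, use $1-a\le-\log a$, and average over independent $y,z$. With $f_{ij}(y)=Q_{y,i}(j)$, this yields
$$\sum_{i,j}\operatorname{Var}_y\sqrt{f_{ij}}\le\log(2/\eta).$$

For $f=f_{ij}$ put $M=(\mathbb E_y\sqrt f)^2$. Since $f\le1$, we have $M\ge\alpha^2$. By (5),
$$\mathbb E_y\Big[f\log\frac f{\mathbb E_yf}\Big]\le\mathbb E_y\big[M\varphi(f/M)\big]\le2\log(e/\alpha)\operatorname{Var}_y\sqrt f.$$
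The first inequality holds because the difference of its two sides is $M\varphi(\mathbb E_yf/M)\ge0$.

Let $\tilde T$ have law $Q_Y$ given $Y$. Summing over $i,j$ gives
$$I(\tilde T;Y)\le\sum_iI(\tilde T_i;Y)\le2\log(e/\alpha)\log(2/\eta).$$
By Fano's inequality, the accuracy of any classifier on $\tilde T$ is at most $(I(\tilde T;Y)+\log2)/\log k$. Replacing $\tilde T$ by $T$ changes the accuracy by at most $\eta/4$. ∎
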